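# Common Randomness without Communication from Gaussian Sources with Memory

Claude

*Autonomous unpublished manuscript*

**Abstract.** Without communication, a memoryless Gaussian source has common randomness (CR) capacity zero, unless it is perfectly correlated, in which case the capacity is infinite. We ask what becomes of this dichotomy when the source has memory. We consider stationary Gaussian sources with marginal spectra bounded above and away from zero, an exponentially decaying Wiener filter and a piecewise monotone coherence. We prove that their CR capacity without communication is
$$\liminf_{n\to\infty}\int_{\frac12\ln n}^{\sqrt n}\mu(u)\,du,$$
where $\mu(u)$ is the fraction of frequencies carrying more than $u$ nats of mutual information. The formula extends to all nondecreasing sublinear one-way communication budgets. Every value in $[0,\infty]$ occurs for sources that have no common part at any block length. We also consider two terminals that sample a flat band-limited Gaussian signal at the Nyquist rate with a fixed fractional clock offset. At any fixed error probability in $(0,1)$, the maximum number of common bits they can extract from $n$ samples without communication is $n^2-\frac12 n\log_2 n+O(n)$.

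## I. Introduction

In common randomness (CR) generation, two terminals with correlated observations try to output the same random variable, with as much entropy as possible. The result can drive randomized protocols. It is particularly valuable for identification over channels [1], where it can increase the capacity [2].

Gács and Körner [3] showed that a finite memoryless source yields CR at a positive rate without communication only if it has a common part. This is a nonconstant variable that each terminal can compute exactly. Witsenhausen [4] related the problem to maximal correlation, and Ahlswede and Csiszár [2] determined the CR capacity with communication.

Labidi, Ezzine, Deppe and Boche [5] treated memoryless Gaussian sources. They observed that the capacity is infinite, even without communication, when one observation is a linear function of the other. For every other correlation coefficient, the capacity without communication is zero. Exactly shared components of Gaussian vectors are studied in [6], and bounds for memoryless sources with little or no communication appear in [7]–[9].

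The closest work on sources with memory is that of Liu, Cuff and Verdú [10]. They found the trade-off between key rate and communication rate for stationary Gaussian processes with summable correlations. A communication rate, however, does not distinguish silence from $o(n)$ bits. We know of no result that determines what such processes yield without communication. The observation in [5] thus raises a question: *how close to perfect must the correlation of a stationary Gaussian source be for CR to be free, and is there anything between zero and infinity?*

Our main contribution is an exact capacity formula under the assumptions listed in the abstract. For finite memoryless sources, sublinear communication adds nothing to the capacity [2]. Here it can double the capacity, or raise it from zero to infinity. We also determine the amount of CR in two natural models where it does not grow linearly. Finally, we show that some regularity is necessary: the capacity without communication can be zero although one process is an invertible linear filtering of the other.

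The proofs rest on two one-shot bounds for arbitrary Gaussian vectors, with constants independent of the dimension and of the correlations. The code uses correlated sampling [11], in a form close to [12], [13]. The converse applies the logarithmic Sobolev inequality [14] after a change of measure. Functional inequalities were used for CR converses in [7]–[9].

*Paper Outline:* Section II collects facts on Gaussian vectors and Toeplitz matrices. Section III presents the model and the results. Sections IV and V contain the direct and converse proofs of the capacity formula. Section VI treats the other growth laws, and Section VII concludes.

## II. Preliminaries

### A. Notations

Information is measured in nats. We write $x^+=\max(x,0)$, $\ln^+x=(\ln x)^+$ and $[n]=\{1,\dots,n\}$. The Euclidean norm is $|\cdot|$, the semidefinite order is $\succeq$, and eigenvalues $\lambda_j$ are listed in increasing order. The relation $f\asymp g$ means $cg\le f\le Cg$ almost everywhere for positive constants $c,C$.

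The normalized Lebesgue measure on the circle $[-\pi,\pi)$ is $m$. For a sequence $x$, we put $\hat x(\omega)=\sum_t x_te^{-it\omega}$. The $n\times n$ Toeplitz matrix $T_n(f)$ is defined by $x^*T_n(f)x=\int f|\hat x|^2dm$.

### B. Canonical Coordinates

Let $X^n,Y^n$ be centered and jointly Gaussian, with nonsingular marginal covariances, and let $\Sigma_n=\mathrm{Cov}(Y^n|X^n)$. Separate invertible linear maps turn these vectors into $n$ independent pairs of standard Gaussian variables with correlations $\rho_j\in[0,1]$. The numbers $\sigma_j^2=1-\rho_j^2$, taken in increasing order, are the eigenvalues of $\Sigma_n$ relative to $\mathrm{Cov}(Y^n)$.

**Definition 1.** For $b>0$, let
$$\Gamma_n(b)=\sup\Big\{\sum_{j=1}^n\tfrac12\ln(1+J_j):\ J_j\ge0,\ \sum_{j=1}^n\sigma_j^2J_j\le b\Big\}.$$

Every finite value in $[0,\Gamma_n(b)]$ is attained by a feasible $(J_j)$.

**Lemma 2.** For all $b,\theta>0$,
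$$\sum_j\tfrac12\ln^+\frac{b}{n\sigma_j^2}\ \le\ \Gamma_n(b)\ \le\ \frac b{2\theta}+\sum_j\tfrac12\ln^+\frac{\theta}{\sigma_j^2}.$$

*Proof.* If some $\sigma_j=0$, all three expressions are infinite. Otherwise, take $J_j=b/(n\sigma_j^2)$ for the lower bound. For the upper bound, sum the inequality $\ln(1+J)-\sigma^2J/\theta\le\ln^+(\theta/\sigma^2)$, which holds for $J\ge0$. ∎

### C. Toeplitz Matrices

We use Erdélyi's Remez inequality [15]: if a trigonometric polynomial of degree at most $n$ has modulus at most $1$ outside a set of length $\ell\le\pi/2$, then its modulus is at most $e^{4n\ell}$ everywhere. Part 1 of the next lemma is the classical Berezin inequality.

**Lemma 3.**

1. If $f$ is bounded and positive almost everywhere, and $\varphi\ge0$ is convex on $(0,\infty)$, then $\sum_j\varphi(\lambda_j(T_n(f)))\le n\int\varphi(f)\,dm$.
2. If $m(\mathcal F)+1/n\le1/4$ and $x\in\mathbb C^n$, then
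$$\int_{\mathcal F^c}|\hat x|^2dm\ge n^{-1}e^{-8\pi(nm(\mathcal F)+1)}|x|^2.$$

*Proof.* 1) For an orthonormal eigenbasis $(v_j)$, we have $\lambda_j=\int f|\hat v_j|^2dm$ and $\sum_j|\hat v_j|^2=n$. Apply Jensen's inequality and sum over $j$.

2) Let $x\neq0$, and let $Z>0$ be the left side. By Markov's inequality, $|\hat x|^2\le nZ$ outside a set of length at most $2\pi(m(\mathcal F)+1/n)$. Hence $|x|^2\le\max|\hat x|^2\le nZe^{8\pi(nm(\mathcal F)+1)}$. ∎

## III. System Model, Definitions and Main Result

### A. System Model

A *source* is a centered, real, jointly stationary Gaussian process $(X_t,Y_t)_{t\in\mathbb Z}$ with spectral densities $S_X\asymp1$ and $S_Y\asymp1$ and cross-spectral density $S_{YX}$. We set
$$s=1-\frac{|S_{YX}|^2}{S_XS_Y},\qquad \iota=\tfrac12\ln\frac1s,\qquad \mu(u)=m\{\omega:\iota(\omega)>u\}.$$
Thus $1-s(\omega)$ is the coherence, and $\iota(\omega)\in[0,\infty]$ is the mutual information at frequency $\omega$.

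The Wiener filter $h$ is given by $\hat h=S_{YX}/S_X$. We have $Y=h*X+N$, where $N$ is independent of $X$ and has spectral density $S_N=sS_Y$. In particular,
$$\Sigma_n\succeq T_n(S_N).\tag{1}$$

Terminal $A$ observes $X^n$ and Terminal $B$ observes $Y^n$. A protocol with *budget* $b\ge0$ consists of:

1. a function $\Phi$ producing $K=\Phi(X^n)$ in a finite alphabet $\mathcal K$,
2. a function $f$ producing a message $f(X^n)$ with at most $e^b$ values, which is delivered without error,
3. a function $\Psi$ producing $L=\Psi(Y^n,f(X^n))\in\mathcal K$.

Budget $0$ means no communication.

### B. Definitions and Main Result

The notion of achievable rate is that of [2], [5].

**Definition 4.** Given budgets $(b_n)$, a rate $H$ is achievable if there is a constant $c$ such that, for all $\epsilon,\gamma>0$ and all large $n$, some protocol with budget $b_n$ satisfies
$$\Pr\{K\ne L\}\le\epsilon,\qquad|\mathcal K|\le e^{cn},\qquad \tfrac1nH(K)>H-\gamma.$$
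The CR capacity $C_{CR}$ is the supremum of the achievable rates. We also write $k_n(\epsilon,b)$ for the supremum of $\ln|\mathcal K|$ over protocols with budget $b$ in which $K$ is uniform on $\mathcal K$ and $\Pr\{K\neq L\}\le\epsilon$.

**Definition 5.** A source is *regular* if $|h_t|$ decays exponentially in $|t|$ and $s\asymp\tilde s$ for a function $\tilde s$ that is monotone on each of finitely many arcs covering the circle.

For example, $Y=X+N$ is regular if $S_X\asymp1$ and the independent noise $N$ has a bounded, piecewise monotone spectral density.

**Theorem 6.** Let $b_n=o(n)$ be nondecreasing for large $n$, and put
$$t_n=\tfrac12\ln\frac n{1+b_n},\qquad \Lambda=\liminf_{n\to\infty}\int_{t_n}^{\sqrt n}\mu(u)\,du.$$
Every source satisfies $C_{CR}\le\Lambda$. For every regular source and every $\epsilon\in(0,1)$,
$$C_{CR}=\liminf_{n\to\infty}\frac{k_n(\epsilon,b_n)}n=\Lambda.$$

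**Remark 7.** The two limits of integration have different origins. Without communication, agreeing on all coordinates at once costs a margin of about $\frac12\ln n$ nats in each. On the other hand, $n$ samples resolve a dip of $s$ of width $\mu(u)$ only to a depth of order $n\mu(u)$ nats. At the critical width $\mu(u)\approx1/u$, this stops at $u\approx\sqrt n$.

**Corollary 8.** For every $H\in[0,\infty]$, there is a regular source with the following properties.

1. Its CR capacity without communication is $H$. Yet $(X^n,Y^n)$ has a positive density for every $n$, and hence no common part.
2. If $0<H<\infty$, the budget $b_n=n/\ln^{(j)}n$ gives capacity $(j+1)H$. Here $\ln^{(j)}$ is the $j$-fold iterated logarithm and $j\ge1$.
3. If $H=0$, some sublinear budget gives infinite capacity. Hence so do $n$ uses of any memoryless channel of positive capacity.

*Proof.* Let $\mu_0$ be continuous and positive on $[1,\infty)$ and decrease to zero. Put $\iota(\omega)=\inf\{u\ge1:\mu_0(u)\le|\omega|/\pi\}$ and $s=e^{-2\iota}$. Let $X$ be white with unit variance, and let $Y=X+N$ with $S_N=s/(1-s)$. This source is regular, and $\mu(u)=\mu_0(u)$ for large $u$. Since $s(\omega)>0$ for $\omega\ne0$, (1) shows that all block densities are positive.

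For $H=\infty$, take $\mu_0(u)=1/u$. For the other cases, define $\psi=1$ on $[0,1]$ and $\psi(u)=u\,\psi(\ln u)$ for $u>1$. The function $F(u)=\int_0^udv/\psi(v)$ satisfies
$$F(e^u)=F(u)+1\qquad(u\ge0).$$
It therefore tends to infinity. Since $u/\psi(u)\to0$, we also have $F(Cu)-F(u)\to0$ for every fixed $C>0$.

For $0<H<\infty$, take $\mu_0=H/\psi$. For large $n$, the integral in Theorem 6 is $H[F(\sqrt n)-F(t_n)]$, which equals $H$ when $b_n=0$. For the budget in part 2, we have $t_n=\frac12\ln^{(j+1)}n+o(1)$ and $F(\sqrt n)=F(\ln^{(j+1)}\sqrt n)+j+1$. The integral then tends to $(j+1)H$.

For $H=0$, take $\mu_0=1/(\psi F)$. When $b_n=0$, the integral is $\ln(1+1/F(t_n))\to0$. However, $\int^\infty\mu=\infty$, so $\int_{r_n}^{\sqrt n}\mu\to\infty$ for some $r_n\to\infty$. The budget $b_n=\max_{i\le n}ie^{-2r_i}$ is nondecreasing and sublinear, and it gives $t_n\le r_n$. ∎

The infinite value in part 3 agrees with the positive-rate formula of [10]. The new feature is that the same source has capacity zero without communication.

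Our second theorem concerns other scales and the role of regularity. We write $\mathrm{sinc}\,x=\sin(\pi x)/(\pi x)$.

**Theorem 9.** Fix $\epsilon\in(0,1)$. The implied constants below depend on $\epsilon$ and on the source.

1. *Spectral zero.* If the source is regular and $s(\omega)\asymp|\omega|^{2\alpha}$ with $\alpha>0$, then
$$k_n(\epsilon,0)=\Theta\big(n^{2\alpha/(2\alpha+1)}\big).$$
2. *Clock offset.* Let $W$ be a centered Gaussian process on $\mathbb R$ with covariance $\mathrm{sinc}(t-t')$. If $X_t=W(t)$ and $Y_t=W(t+\tau)$ with $0<\tau<1$, then
$$k_n(\epsilon,0)=n^2\ln2-\tfrac12n\ln n+O(n).$$
3. *Echoes.* Let $X$ be white with unit variance, let $0<\alpha<\frac12$, and let
$$Y_t=X_t+a\sum_{i\ge1}2^{-\alpha i}X_{t-2^i},\qquad 0<a<2^\alpha-1.$$
Then $k_n(\epsilon,0)=O(n^{2\alpha})$, and the CR capacity without communication is zero.

For instance, part 1 gives $\Theta(n^{2/3})$ bits for $Y_t=X_t+Z_t-Z_{t-1}$, where $X$ and $Z$ are independent and white. In part 3, the filter has a summable inverse and $s\equiv0$, so $\Lambda=\infty$. Thus the decay condition in Definition 5 cannot simply be dropped.

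We use two facts in both halves of the proof of Theorem 6. First, $t_n\to\infty$, and monotonicity of the budget gives
$$t_j\le t_i+\tfrac12\ln(j/i)\qquad\text{for large } i\le j.\tag{2}$$
Second, if $\mu(u)\to0$, then moving the lower limit $t_n$ by a bounded amount changes the integral by $o(1)$.

## IV. Direct Proof of Theorem 6

### A. A One-Shot Code

**Lemma 10.** For every $\epsilon\in(0,1)$, there is $c_\epsilon\in(0,1)$ such that the following holds for all vectors as in Section II-B and all $b\ge0$. Let $0\le G\le\Gamma_n(c_\epsilon(1+b))$ be finite, and let $M$ be a positive integer with
$$\ln M\le G-\sqrt{8G/\epsilon}-\ln(4/\epsilon).$$
Then some protocol with budget $b$ has $K$ uniform on $[M]$ and $\Pr\{K\ne L\}\le\epsilon$.

*Proof.* Put $b_0=2\ln(8/\epsilon)>1$. Choose $c=c_\epsilon$ so that
$$\sqrt{c(1+b_0)}\le\epsilon/2\quad\text{and}\quad 2c+\sqrt{2c}\le\epsilon/4.$$
We work in canonical coordinates and omit the superscript $n$. Choose $(J_j)$ with $\sum_j\frac12\ln(1+J_j)=G$ and $v:=\sum_j\sigma_j^2J_j\le c(1+b)$.

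**Code Construction:** Let $q(u|x)$ be the density of the test channel $U_j=\sqrt{J_j}\,x_j+Z_j$, where $Z$ is standard Gaussian, and let $q(u)=\mathbb E\,q(u|X)$. Put $\tilde X_j=\rho_jY_j$ and $\Delta_j=\sqrt{J_j}(X_j-\tilde X_j)$, so that $\mathbb E|\Delta|^2=v$.

Independently of the source, draw a Poisson process of points $(u,z,t)\in\mathbb R^n\times(0,\infty)^2$ with Lebesgue intensity. We call $t$ the time of a point. Give each point an independent uniform color from a set of size $\lfloor e^b\rfloor$.

**Encoder:** Terminal $A$ selects the earliest point with $z\le q(u|X)$ and sends its color. Given $(X,Y)$, the first coordinate $U$ of this point has density $q(\cdot|X)$, and its time is exponential with mean $1$.

**Decoder:** If $b<b_0$, Terminal $B$ ignores the message and selects the earliest point with $z\le q(u|\tilde X)$. If $b\ge b_0$, it selects the earliest point of the received color with $z\le e^{b/2}q(u|\tilde X)$.

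**Error Analysis:** Suppose that $b<b_0$. The selections agree if the earliest point under either graph lies under both. Given $(X,Y)$, they therefore differ with probability at most
$$\|q(\cdot|X)-q(\cdot|\tilde X)\|_1\le|\Delta|,$$
by Pinsker's inequality. The average of this bound is at most $\sqrt v\le\epsilon/2$.

Suppose that $b\ge b_0$. The encoder's point is a candidate for the decoder unless
$$R:=\ln\frac{q(U|X)}{q(U|\tilde X)}=\tfrac12|\Delta|^2+\langle\Delta,Z\rangle$$
exceeds $b/2$. Since $\mathbb ER^+\le(v+\sqrt v)/2$ and $v\le2cb$, this has probability at most $(v+\sqrt v)/b\le\epsilon/4$.

Any earlier candidate satisfies $z>q(u|X)$. Given $(X,Y)$, the points in this region are independent of the encoder's point and its color. The expected number of earlier candidates is thus at most $e^{b/2}/\lfloor e^b\rfloor\le2e^{-b/2}\le\epsilon/4$. In both cases, the selections differ with probability at most $\epsilon/2$.

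**Uniformity:** The information density $\ln(q(U|X)/q(U))$ has mean $G$ and variance $\sum_jJ_j/(1+J_j)\le2G$. By Chebyshev's inequality, it is below $k:=G-\sqrt{8G/\epsilon}$ with probability at most $\epsilon/4$. Fix a realization of the colored process for which this event and the event of different selections have total probability at most $3\epsilon/4$.

Enumerate the points. Let the cell $\mathcal A_i$ consist of all $x$ that select point $i$ and satisfy $q(u_i|x)\ge e^kq(u_i)$. Markov's inequality gives $\Pr\{X\in\mathcal A_i\}\le e^{-k}$.

Place the cells one at a time into $M$ bins, each holding probability at most $1/M$, and discard a cell if it fits nowhere. If any cell is discarded, every bin holds more than $1/M-e^{-k}$. The discarded cells therefore have total probability at most $Me^{-k}\le\epsilon/4$. Since $X$ has no atoms, the rest of $\mathbb R^n$ can be divided among the bins so that each has probability exactly $1/M$.

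Let $K$ be the bin containing $X$. Let $L$ be the bin holding the cell of the decoder's point, with $L=1$ if that cell was discarded. Then $K$ is uniform and $\Pr\{K\neq L\}\le\epsilon$. ∎

### B. Counting Almost Perfectly Correlated Coordinates

Let $\nu_n(u)$ be the number of indices $j$ with $\sigma_j<e^{-u}$.

**Lemma 11.** For a regular source, there is $a\ge0$ with the following property. For every $\eta\in(0,1/10)$, there is $A_\eta$ such that, for all large $n$ and all $0\le u\le\sqrt n$,
$$\nu_n(u)\ge(1-10\eta)\,n\,\mu(u+a)-A_\eta(u+\ln n).$$

*Proof.* The constants $c,C,C_1,a_0,r$ below depend only on the source. Let $0\le v\le2\sqrt n$ and $\mathcal E=\{\tilde s\le e^{-2v}\}$. This set is a union of at most $r$ arcs. It satisfies $m(\mathcal E)\ge\mu(v+a_0)$ for some $a_0\ge0$, and $S_N\le Ce^{-2v}$ on it. We construct a large space of vectors whose spectra are concentrated on $\mathcal E$.

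Put $d=\lceil v+\ln n\rceil$ and $\ell=\lfloor\eta n/d\rfloor$, so that $\ell\ge\eta n/(2d)$ for large $n$. Let $g$ be the indicator of the integers in $(\eta n,(1-2\eta)n]$, convolved $d$ times with the uniform distribution on $\{0,\dots,\ell-1\}$. Then $0\le g\le1$, the support of $g$ lies in $(\eta n,(1-\eta)n]$, and $g=1$ on $(2\eta n,(1-2\eta)n]$. Moreover,
$$|\hat g(\omega)|\le n\Big(\frac{\pi}{\ell|\omega|}\Big)^d\le e^{-v}\qquad\text{for }\frac{e\pi}\ell\le|\omega|\le\pi.\tag{3}$$

Let $\Omega$ be the set of multiples of $2\pi/n$ on the circle at distance at least $e\pi/\ell$ from $\mathcal E^c$. Its size satisfies
$$D:=|\Omega|\ge nm(\mathcal E)-r(2ed/\eta+1).\tag{4}$$
The vectors $(e^{i\omega t})_{t\in[n]}$, $\omega\in\Omega$, are orthogonal. On their span, the nonnegative form $\sum_t(1-g_t^2)|z_t|^2$ has trace $\frac Dn\sum_{t\in[n]}(1-g_t^2)\le5\eta D$. At most $10\eta D$ of its eigenvalues exceed $1/2$. Hence there is a subspace $\mathcal V$ of dimension at least $(1-10\eta)D$ on which the pointwise product $x=gz$ satisfies $|x|^2\ge|z|^2/2$.

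Write $z\in\mathcal V$ as $z_t=\sum_{\omega\in\Omega}c_\omega e^{i\omega t}$. For $\xi\notin\mathcal E$, (3) and the Cauchy–Schwarz inequality give
$$|\hat x(\xi)|=\Big|\sum_{\omega\in\Omega} c_\omega\,\hat g(\xi-\omega)\Big|\le e^{-v}|z|.$$
Integrating separately over $\mathcal E$ and $\mathcal E^c$, we obtain $x^*T_n(S_N)x\le Ce^{-2v}|x|^2$.

The number $x^*\Sigma_nx$ is the least mean square error in estimating $x^*Y^n$ from $X^n$. Let $h'$ be $h$ truncated to $|t|\le\eta n$. By the location of the support of $x$, the estimate $\sum_t\bar x_t(h'*X)_t$ depends only on $X^n$. For large $n$, it follows that
$$x^*\Sigma_nx\le x^*T_n(S_N)x+Ce^{-c\eta n}|x|^2\le C_1e^{-2v}\,x^*T_n(S_Y)x.$$
By the min–max principle, at least $(1-10\eta)D$ of the $\sigma_j^2$ are at most $C_1e^{-2v}$. Take $v=u+a_1$, where $a_1\ge0$ and $C_1e^{-2a_1}<1$. Then (4) proves the claim with $a=a_0+a_1$. ∎

### C. The Achievable Rate

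Fix $\epsilon,\delta\in(0,1)$ and $\eta\in(0,1/10)$, and put $c'=\frac12\ln(1/c_\epsilon)$. For large $n$,
$$\frac1n\Gamma_n(c_\epsilon(1+b_n))\overset{(a)}\ge\frac1n\int_{t_n+c'}^\infty\nu_n(u)\,du\overset{(b)}\ge(1-10\eta)\int_{t_n+c'+a}^{\delta\sqrt n}\mu(u)\,du-A_\eta\delta^2,$$
where $(a)$ is the lower bound of Lemma 2, and $(b)$ applies Lemma 11 for $u\le\delta\sqrt n$.

If $\mu$ has a positive limit, the right side tends to infinity. Otherwise, put $n'=\lfloor\delta^2n\rfloor$. By (2), the last integral is at least $\int_{t_{n'}}^{\sqrt{n'}}\mu-o(1)$. Letting first $n\to\infty$, then $\delta\to0$ and then $\eta\to0$, we obtain
$$\liminf_{n\to\infty}\frac1n\Gamma_n(c_\epsilon(1+b_n))\ge\Lambda.$$
For $0\le H<H'<\Lambda$, Lemma 10 now applies to $G=nH'$ and $M=\lceil e^{nH}\rceil$ for all large $n$. Hence $C_{CR}\ge\Lambda$ and $\liminf_n k_n(\epsilon,b_n)/n\ge\Lambda$. ∎

## V. Converse Proof of Theorem 6

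Fano's inequality loses a term proportional to $\epsilon n$, which acts like communication at a positive rate. By Corollary 8, such communication can raise the capacity from zero to infinity. We therefore need a bound in which the error probability costs only a constant.

### A. A One-Shot Bound

**Lemma 12.** Consider vectors as in Section II-B with all $\sigma_j>0$. Suppose that a protocol with budget $b$ satisfies
$$\Pr\{K=L,\ P_K(K)\le e^{-k}\}\ge p$$
for some $p\in(0,1)$. Then, with $\beta=2(b+\ln(1/p))$,
$$k\le\Gamma_n(8\beta)+\sqrt{2\beta\,\Gamma_n(8\beta)}+3\beta.\tag{5}$$

*Proof.* In canonical coordinates, $X_j=\rho_jY_j+\sigma_jZ_j$, where $Y$ and $Z$ are independent and have the standard Gaussian density $\phi$. Let
$$\mathcal L=\{l:0<P_K(l)\le e^{-k}\},\qquad p_l(y)=\Pr\{K=l\mid Y=y\}.$$
For $l\in\mathcal L$, the function $p_l$ is positive and smooth, with bounded gradient. Put $w_l=\int p_l^2\phi\le e^{-k}$ and $w=\sum_{l\in\mathcal L}w_l$.

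*Change of measure.* Some fixed message $i$ satisfies $\Pr\{K=\Psi(Y,i)\in\mathcal L\}\ge pe^{-b}$. Thus $\mathbb E\max_{l\in\mathcal L}p_l(Y)\ge pe^{-b}$, and the Cauchy–Schwarz inequality gives $w\ge e^{-\beta}$.

Let $Q$ be the law of a pair $(V,Y)$ on $\mathcal L\times\mathbb R^n$ with density $p_l(y)^2\phi(y)/w$. By Jensen's inequality,
$$\mathbb E_Q\ln\frac1{p_V(Y)}\le\ln\frac{\sum_{l\in\mathcal L}P_K(l)}{w}\le\beta.\tag{6}$$
Under $Q$, the conditional density of $Y$ given $V=l$ is $f_l=p_l^2\phi/w_l$. Hence
$$D:=\mathbb E_Q\ln\frac{f_V(Y)}{\phi(Y)}\ge k-2\beta.\tag{7}$$

*Fisher information.* For an event $\mathcal A$ of positive probability, Jensen's inequality gives $e^{\langle a,\mathbb E[Z|\mathcal A]\rangle}\le e^{|a|^2/2}/\Pr(\mathcal A)$ for every vector $a$. Taking $a=\mathbb E[Z|\mathcal A]$ yields the standard bound
$$|\mathbb E[Z|\mathcal A]|^2\le2\ln(1/\Pr(\mathcal A)).$$
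Differentiating the Gaussian kernel shows that $\sigma_j\partial_j\ln p_l(y)=\rho_j\mathbb E[Z_j|K=l,Y=y]$. Therefore, by (6), the numbers $J_j=4\,\mathbb E_Q(\partial_j\ln p_V(Y))^2$ satisfy
$$\sum_j\sigma_j^2J_j\le8\beta,\qquad\text{so that}\qquad G:=\sum_j\tfrac12\ln(1+J_j)\le\Gamma_n(8\beta).\tag{8}$$

*Entropy.* After rescaling each coordinate, the logarithmic Sobolev inequality [14] states that
$$\int f\ln f\le\sum_j\Big[\frac{v_j}2\int(\partial_j\ln f)^2f-1-\tfrac12\ln(2\pi v_j)\Big].\tag{9}$$
It holds for all $v_j>0$ and all smooth positive densities $f$ with finite second moment.

Put $m_j=\mathbb E_QY_j^2$. Integration by parts gives $\mathbb E_Q[2Y_j\partial_j\ln p_V(Y)]=m_j-1$. Since $\partial_j\ln f_l=2\partial_j\ln p_l-y_j$, we get
$$\mathbb E_Q(\partial_j\ln f_V(Y))^2=J_j+2-m_j.$$
Apply (9) to each $f_l$ with $v_j=1/(1+J_j)$, and average over $V$. Adding $-\mathbb E_Q\ln\phi(Y)=\frac12\sum_j(m_j+\ln2\pi)$ gives
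$$D\le G+\mathbb E_QS(Y),\qquad S(y)=\tfrac12\sum_ja_j(y_j^2-1),\qquad a_j=\frac{J_j}{1+J_j}.\tag{10}$$

Here $0\le a_j<1$ and $\sum_ja_j^2\le2G$. For $0<\lambda<1$, we thus have
$$\ln\int e^{\lambda S}\phi=-\tfrac12\sum_j[\lambda a_j+\ln(1-\lambda a_j)]\le\frac{\lambda^2G}{2(1-\lambda)}.$$
The density of $Y$ under $Q$ is at most $e^\beta\phi$, because $\sum_lp_l^2\le1$. Jensen's inequality now yields
$$\mathbb E_QS(Y)\le\inf_{0<\lambda<1}\Big[\frac\beta\lambda+\frac{\lambda G}{2(1-\lambda)}\Big]=\beta+\sqrt{2\beta G}.$$
Together with (7), (8) and (10), this proves (5). ∎

### B. The Spectral Bound

Regularity is not assumed in the rest of this section. We may suppose that $\Lambda<\infty$. Then $\mu(u)\to0$, so $s>0$ almost everywhere. By (1) and $S_Y\asymp1$, there is $\kappa>0$ such that
$$\sigma_j^2\ge2\kappa\,\lambda_j(T_n(s))>0.\tag{11}$$
We claim that, for every constant $A>0$,
$$\liminf_{n\to\infty}\frac1n\Gamma_n(A(1+b_n))\le\Lambda.\tag{12}$$

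Let $n'\to\infty$ along a sequence on which $\int_{t_{n'}}^{\sqrt{n'}}\mu\to\Lambda$. Since $\mu$ is nonincreasing and $t_{n'}=o(\sqrt{n'})$, we eventually have
$$\mu':=\mu(\sqrt{n'})\le(\Lambda+1)/\sqrt{n'}.$$
Fix $\delta\in(0,1)$ and put $n=\lfloor\delta n'\rfloor$. Part 2 of Lemma 3, applied to $\mathcal F=\{\iota>\sqrt{n'}\}$, gives $T_n(s)\succeq e^{-2U}I$, where
$$U=\sqrt{n'}+4\pi(n\mu'+1)+\tfrac12\ln n.$$
This level satisfies
$$\int_{\sqrt{n'}}^U\mu(u)\,du\le\mu'\,(U-\sqrt{n'})\le4\pi\delta(\Lambda+1)^2+o(1).\tag{13}$$

Put $s_U=\max(s,e^{-2U})$. Then $T_n(s_U)\preceq2T_n(s)$, so (11) gives $\sigma_j^2\ge\kappa\lambda_j(T_n(s_U))$. With $\theta=(1+b_n)/(\delta n)$, we obtain
$$\begin{aligned}\frac1n\Gamma_n(A(1+b_n))&\overset{(a)}\le\frac{A\delta}2+\int\tfrac12\ln^+\frac\theta{\kappa s_U}\,dm\\&=\frac{A\delta}2+\int_{t_n+\frac12\ln(\kappa\delta)}^U\mu(u)\,du\\&\overset{(b)}\le\frac{A\delta}2+\Lambda+4\pi\delta(\Lambda+1)^2+o(1).\end{aligned}$$
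Step $(a)$ uses Lemma 2 and part 1 of Lemma 3, since $x\mapsto\ln^+(\theta/(\kappa x))$ is convex and nonincreasing. Step $(b)$ uses (13) and the bound $t_n\ge t_{n'}-O(1)$ from (2). Letting $\delta\to0$ proves (12).

### C. The Rate Bound

Fix $p\in(0,1)$, and let $k_n^*$ be one plus the right side of (5) for the budget $b_n$. We have $\beta=O(1+b_n)=o(n)$, so (12) gives $\liminf_nk_n^*/n\le\Lambda$.

For uniform $K$, apply Lemma 12 with $p=1-\epsilon$ and $k=\ln|\mathcal K|$. This gives $\liminf_nk_n(\epsilon,b_n)/n\le\Lambda$.

Now let $H$ be achievable with constant $c$, and take $p=\epsilon$. By Lemma 12,
$$\Pr\{P_K(K)\le e^{-k_n^*}\}\le\Pr\{K\ne L\}+p\le2\epsilon.$$
At most $e^{k_n^*}$ values of $K$ have probability above $e^{-k_n^*}$. Hence
$$H(K)\le\ln2+k_n^*+2\epsilon cn.$$
It follows that $H-\gamma\le\Lambda+2\epsilon c$. Letting $\epsilon,\gamma\to0$ gives $C_{CR}\le\Lambda$. ∎

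## VI. Proof of Theorem 9

By Lemmas 10 and 12, it suffices to prove each estimate for $\Gamma_n(A)$, for every fixed $A>0$. The additional error in those lemmas is $O(1+\sqrt{\Gamma_n})$, which is $O(n)$ in part 2.

### A. Spectral Zero

Put $\theta=n^{-2\alpha/(2\alpha+1)}$, so that $n\theta^{1/(2\alpha)}=1/\theta$. Since $s>0$ almost everywhere, (11) holds. Lemmas 2 and 3 give
$$\Gamma_n(A)\le\frac A{2\theta}+n\int\tfrac12\ln^+\frac\theta{\kappa s}\,dm=O(1/\theta).$$
Lemma 11 with $u=\frac12\ln(1/\theta)$ provides $\Omega(1/\theta)$ indices with $\sigma_j^2<\theta$. Set $J_j=1$ on $\min(\nu_n(u),\lfloor A/\theta\rfloor)$ of them, and $J_j=0$ elsewhere. This gives $\Gamma_n(A)=\Omega(1/\theta)$.

### B. Clock Offset

Both processes are white with unit variance, and $Y_t=\sum_k\mathrm{sinc}(t+\tau-k)X_k$. The $\sigma_j^2$ are therefore the eigenvalues of $\Sigma_n=PP^{\mathsf T}$, where
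$$P_{tk}=\frac{(-1)^{t-k}\sin\pi\tau}{\pi(t+\tau-k)},\qquad t\in[n],\ k\in\mathbb Z\setminus[n].$$
Let $V(\mathcal F)$ denote the Vandermonde product of a finite set $\mathcal F$. The Cauchy–Binet formula and Cauchy's determinant give
$$\det\Sigma_n=\Big(\frac{\sin\pi\tau}\pi\Big)^{2n}\sum_{\substack{\mathcal F\subset\mathbb Z\setminus[n]\\|\mathcal F|=n}}\frac{V([n])^2\,V(\mathcal F)^2}{\prod_{k\in\mathcal F}\prod_{t\in[n]}(t+\tau-k)^2}>0.$$

We compare each term with its value at $\tau=\frac12$. If $k$ has distance $d\ge1$ from $[n]$, then
$$\sum_{t\in[n]}\Big|\ln\frac{t+\tau-k}{t+\frac12-k}\Big|\le C\sum_{i=d}^{d+n-1}\frac1i\le C\big(1+\ln(1+n/d)\big),$$
where $C$ depends only on $\tau$. This bound decreases in $d$, and each distance occurs at most twice in $\mathcal F$. Moreover, $\sum_{d=1}^n\ln(1+n/d)=\ln\binom{2n}n=O(n)$. Thus $\ln\det\Sigma_n$ differs by $O(n)$ from its value at $\tau=\frac12$.

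For $\tau=\frac12$, the vector $(X_1,Y_1,\dots,X_n,Y_n)$ has covariance $2T_{2n}(\mathbf 1_{[-\pi/2,\pi/2]})$, and the determinant of this matrix equals $\det\Sigma_n$. Widom's theorem for circular arcs [16] (see also [17]) gives
$$\ln\det T_r(\mathbf 1_{[-\pi/2,\pi/2]})=-\tfrac12r^2\ln2+O(\ln r)\qquad(r\to\infty).$$
Consequently, for every fixed $\tau\in(0,1)$,
$$-\tfrac12\ln\det\Sigma_n=n^2\ln2+O(n).\tag{14}$$

Lemma 2 with $\theta=1/n$ gives
$$\frac n2\ln A\le\Gamma_n(A)+\tfrac12\ln\det(n\Sigma_n)\le\frac{An}2+\tfrac12\ln\det(I+n\Sigma_n).$$
The diagonal entries satisfy $(\Sigma_n)_{tt}\le C/\min(t,n+1-t)$. By Hadamard's inequality,
$$\ln\det(I+n\Sigma_n)\le2\sum_{d=1}^n\ln(1+Cn/d)=O(n).$$
With (14), we obtain $\Gamma_n(A)=n^2\ln2-\frac12n\ln n+O(n)$.

### C. Echoes

Let $i$ be the least positive integer with $2^{i-1}\ge n$, so that $2^i<4n$. The filter has no other tap within distance $n-1$ of $2^i$. Hence, for $x\in\mathbb R^n$ and $t\in[n]$, the coefficient of $X_{t-2^i}$ in $x^{\mathsf T}Y^n$ is exactly $a2^{-\alpha i}x_t$. The indices $t-2^i$ lie outside $[n]$ and $X$ is white, so
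$$\Sigma_n\succeq a^2(4n)^{-2\alpha}I.$$
Since $S_Y\asymp1$, we get $\Gamma_n(A)\le A/(2\sigma_1^2)=O(n^{2\alpha})$. In particular, (12) holds for $b_n=0$ with $0$ in place of $\Lambda$, and the argument of Section V-C gives $C_{CR}=0$. ∎

## VII. Conclusion

We determined the CR capacity of regular stationary Gaussian sources without communication and with nondecreasing sublinear one-way budgets. The jump from zero to infinity at perfect correlation is special to memoryless sources. With memory, every intermediate value occurs, and infinite capacity needs no exactly shared variable at any block length.

We do not have a spectral capacity formula for irregular sources. Part 3 of Theorem 9 shows that such a formula cannot depend on the coherence alone. The leading constant in part 1 of that theorem also remains open.

## References

[1] R. Ahlswede and G. Dueck, "Identification via channels," *IEEE Trans. Inf. Theory*, vol. 35, 1989.

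[2] R. Ahlswede and I. Csiszár, "Common randomness in information theory and cryptography, Part II: CR capacity," *IEEE Trans. Inf. Theory*, vol. 44, 1998.

[3] P. Gács and J. Körner, "Common information is far less than mutual information," *Probl. Control Inf. Theory*, vol. 2, 1973.

[4] H. S. Witsenhausen, "On sequences of pairs of dependent random variables," *SIAM J. Appl. Math.*, vol. 28, 1975.

[5] W. Labidi, R. Ezzine, C. Deppe and H. Boche, "Common randomness generation from Gaussian sources," arXiv:2201.11078, 2022.

[6] O. Hanna, X. Li, S. Diggavi and C. Fragouli, "Common information dimension," arXiv:2305.06469, 2023.

[7] A. Bogdanov and E. Mossel, "On extracting common random bits from correlated sources," *IEEE Trans. Inf. Theory*, vol. 57, 2011.

[8] V. Guruswami and J. Radhakrishnan, "Tight bounds for communication-assisted agreement distillation," in *Proc. Computational Complexity Conference*, 2016.

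[9] J. Liu, T. A. Courtade, P. Cuff and S. Verdú, "Smoothing Brascamp–Lieb inequalities and strong converses for common randomness generation," in *Proc. IEEE ISIT*, 2016.

[10] J. Liu, P. Cuff and S. Verdú, "Key capacity for product sources with application to stationary Gaussian processes," *IEEE Trans. Inf. Theory*, vol. 62, 2016.

[11] J. Kleinberg and É. Tardos, "Approximation algorithms for classification problems with pairwise relationships: Metric labeling and Markov random fields," *J. ACM*, vol. 49, 2002.

[12] M. Braverman and A. Rao, "Information equals amortized communication," *IEEE Trans. Inf. Theory*, vol. 60, 2014.

[13] C. T. Li and V. Anantharam, "A unified framework for one-shot achievability via the Poisson matching lemma," *IEEE Trans. Inf. Theory*, vol. 67, 2021.

[14] L. Gross, "Logarithmic Sobolev inequalities," *Amer. J. Math.*, vol. 97, 1975.

[15] T. Erdélyi, "Remez-type inequalities on the size of generalized polynomials," *J. London Math. Soc. (2)*, vol. 45, pp. 255–264, 1992.

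[16] H. Widom, "The strong Szegő limit theorem for circular arcs," *Indiana Univ. Math. J.*, vol. 21, 1971.

[17] I. V. Krasovsky, "Gap probability in the spectrum of random matrices and asymptotics of polynomials orthogonal on an arc of the unit circle," arXiv:math/0401258, 2004.
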